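# Convergence of Clustered Federated Learning with a Shared Representation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Federated Learning (FL) handles heterogeneous clients by fitting one model per cluster, and these models can share a feature extractor. For a linear extractor, Guo, Tang and Lin bound the progress made in each round, allowing noisy labels and unequal cluster sizes. Their proof takes eight lemmas and a long estimate of the QR step. We obtain the same bound, with the same probability, from one concentration lemma and the normal equations. We use the conditions under which the original proof operates. These differ from the printed hypotheses, which we show to be insufficient when their constant is absolute. The short argument also gives a sharper bound, and it covers a reused dataset when the clusters are large.

## 1 Introduction

Federated Learning trains a model on data that stay with the clients. When client distributions differ, clustered FL groups the data and learns a predictor for each group. The HCFL⁺ method of Guo et al. (2025) lowers the cost by sharing one feature extractor among all clusters and giving each cluster a small head. Its main theoretical result, Theorem B.12, treats the linear case. It bounds the distance between the learned and true feature subspaces after a round of least squares, gradient descent and QR normalization.

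**Existing proofs estimate every part of the round.** They invert a Gram matrix to approximate each head, bound the singular values of the learned heads, control the gradient, and estimate the loss from normalization. There is also a dependence problem, because the heads are fitted on the samples that define the gradient.

**The normal equations remove most of this work.** They make the gradient orthogonal to the current subspace, so normalization costs nothing. They also express the error in the heads and the error in the gradient through the same vectors. One uniform bound on these vectors controls both errors and settles the dependence problem. The contributions of this paper are the following.

- We prove the bound of Guo et al. from one lemma and three short algebraic steps. The only external tools are Bernstein's inequality and the volume bound for nets.
- We sharpen the bound. The contraction factor has no term that penalizes the largest cluster, and the additive error decays with the total sample size.
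- We state the conditions that the original proof uses, and show by counterexample that the printed ones cannot replace them.

## 2 Related Works

The alternating scheme studied here was introduced as FedRep by Collins et al. (2021) and as AltGDmin by Nayer & Vaswani (2023). Tziotis et al. (2022) extended the FedRep analysis to noisy labels, and Guo et al. (2025) adapted it to unequal clusters. Like Collins et al., we multiply the update by the projection onto the complement of the true subspace.

The simplest earlier proof we know is that of Vaswani (2024), extended to noisy labels by Singh & Vaswani (2024). It assumes Gaussian data and a starting point near the truth, and it uses separate batches for the heads and the gradient. It therefore does not give the theorem considered here, although in its own setting it yields exact recovery and a better dependence on the rank. Zhang et al. (2023) discuss the dependence caused by using one batch for both steps, and also remove it by splitting. Table 1 compares the arguments for one round, in the notation of Section 3.

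| | Guo et al. (2025) | Vaswani (2024) | This paper |
|---|---|---|---|
| Data | sub-Gaussian, noisy | Gaussian, noiseless | sub-Gaussian, noisy |
| Batches per round | one | two | one |
| Starting distance | below $1$ | at most $0.02/(\sqrt c\,\kappa^2)$ | below $1$ |
| Concentration estimates | five | three | one, applied in two ways |
| Inverse Gram matrices | estimated | estimated | not needed |
| Spectrum of learned heads | estimated | estimated | not needed |
| QR factor | estimated | estimated | exact identity |

*Table 1: Settings and ingredients of the three proofs.*

Two of our ingredients are known from other settings. Orthogonality of the gradient after exact least squares is familiar from variable projection (Golub & Pereyra, 1973) and subspace tracking (Balzano et al., 2010; Zhang & Balzano, 2016, Eq. (7)). Bounds that are uniform over all heads are common in analyses of multi-task empirical risk minimization (Maurer et al., 2016; Tripuraneni et al., 2021). In this paper we combine the two through the identity (8) below.

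## 3 Revisiting the Linear Representation Case

### 3.1 Definitions and Assumptions

Norms are Euclidean for vectors and spectral for matrices. There are $M\ge2$ clients holding $N$ samples in total. As in Guo et al., given binary weights assign each sample to its true cluster $k\in[K]$. Cluster $k$ has $N_k$ samples, stacked as $X_k\in\mathbb R^{N_k\times d}$, with labels

$$y_k=X_kw_k+z_k,\qquad w_k=B^*\theta_k^*,\qquad B^*\in\mathbb R^{d\times c},\quad\theta_k^*\in\mathbb R^c.$$

Write $N_{\min}$ and $N_{\max}$ for the extreme cluster sizes, and put

$$p_k=\frac{N_k}{N},\qquad \Lambda=\sum_kp_k\theta_k^*\theta_k^{*\top}.$$

**Assumption 1 (Design and noise).** The rows $x$ of the matrices $X_k$ are i.i.d., with mean $0$, covariance $I_d$, and $\mathbb E e^{v^\top x}\le e^{\|v\|^2/2}$ for all $v$. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design.

**Assumption 2 (Diversity).** The extreme eigenvalues $\bar\sigma_{\min}^2$ and $\bar\sigma_{\max}^2$ of $\frac1K\sum_k\theta_k^*\theta_k^{*\top}$ are positive. We write $\kappa=\bar\sigma_{\max}/\bar\sigma_{\min}$.

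**Assumption 3 (Normalization).** The columns of $B^*$ are orthonormal, and $\|\theta_k^*\|^2=c$ for every $k$.

Taking a trace gives $\bar\sigma_{\min}\le1\le\bar\sigma_{\max}$. The factor $1/K$ and the independence of the noise across samples are the conventions used in the proof of Guo et al.; see also Example A.3.

**The update.** Let $B\in\mathbb R^{d\times c}$ have orthonormal columns. One round computes

$$\begin{aligned}
\theta_k&=\arg\min_\theta\|X_kB\theta-y_k\|, & g_k&=\tfrac1NX_k^\top(X_kB\theta_k-y_k),\\
G&=\textstyle\sum_kg_k\theta_k^\top, & B-\eta G&=B^+R,
\end{aligned}\tag{1}$$

where $\eta>0$ and the last equation is a thin QR factorization. The iterates start from a fixed $B^0$ and follow $B^{t+1}=(B^t)^+$.

**Definition 3.1 (Principal angle distance).** Let $P_*=I-B^*B^{*\top}$. Set $\rho(B)=\|P_*B\|$ and $\rho_t=\rho(B^t)$.

With $A=B^{*\top}B$ we have $B^\top P_*B=I-A^\top A$. Hence

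$$\sigma_{\min}(A)^2=1-\rho(B)^2,\qquad\|A\|\le1.\tag{2}$$

In particular, the distance is symmetric in $B$ and $B^*$.

### 3.2 The Bound and Its Conditions

Put

$$E_0=1-\rho_0^2,\qquad\gamma=\frac{KN_{\max}}N\bar\sigma_{\min}^2E_0,\qquad c_{\max}=\eta\gamma,\qquad c_{\min}=\eta\frac{KN_{\min}}N\bar\sigma_{\min}^2E_0.$$

Theorem B.12 of Guo et al. asserts that

$$\rho_{t+1}\le\frac{\left(1-c_{\min}+\frac{57}{200}c_{\max}\right)\rho_t+\frac7{100}c_{\max}}{\sqrt{1-c_{\max}/2}}\tag{3}$$

with probability at least $1-q$, where $q=e^{-90(d+c)}+e^{-90c^2\log M}$. The statement presupposes $E_0>0$ and $c_{\max}<2$, and we assume both whenever we refer to (3).

The printed hypotheses are

$$N\ge\frac{K^2}{d+c},\qquad N_{\min}\ge\mathcal C\,\frac{c^3(1+\sigma^2)^4\log M}{E_0^2}\min\{\kappa^{-2},\bar\sigma_{\min}^2\}.\tag{4}$$

For an absolute constant $\mathcal C$, these do not imply (3), however small the step size is (Appendix A). Table 2 lists the conditions on which the original proof relies.

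| | Condition | Where Guo et al. use it |
|---|---|---|
| (C1) | $N_{\min}\ge\mathcal C\dfrac{c^3(1+\sigma^2)^4\log M}{E_0^2\bar\sigma_{\min}^4}$ | Imposed to bound their term $A_1$. Their factor $\min\{\kappa^4,\bar\sigma_{\min}^{-4}\}$ equals $\bar\sigma_{\min}^{-4}$. |
| (C2) | $N\ge\mathcal C(d+c)\max\Big\{1,\dfrac{c^2(1+\sigma^2)^2}{\gamma^2}\Big\}$ | The first part is imposed in the proof of Lemma B.11. The second follows from their final condition on $N_{\max}/N$. |
| (C3) | $\eta\lambda_{\max}(\Lambda)\le1$ | They take $\eta$ sufficiently small to bound $A_1$. Our explicit range contains all $\eta\le1/c$ and all $\eta\le N/(KN_{\max}\bar\sigma_{\max}^2)$. |
| (C4) | $K\le M^{5c^2}$ | Implicit in the union bound over clusters in Lemma B.10. |

*Table 2: Conditions used in the original proof.*

That proof also treats $B^t$ as independent of the data in round $t$ when it applies Lemma B.3. It further uses $\rho_t\le\rho_0$, in the form $E_0\le\sigma_{\min}^2(B^{*\top}B^t)$. Theorem 4.3(a) proves (3) in this setting. Parts (b) and (c) show how to dispense with these two premises.

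## 4 Convergence from the Normal Equations

### 4.1 Preliminaries and a Lemma

We use two textbook facts. Recall the sub-Gaussian norm $\|\xi\|_{\psi_2}=\inf\{r>0:\mathbb Ee^{\xi^2/r^2}\le2\}$. It is at most $2a$ if $\mathbb Ee^{\lambda\xi}\le e^{a^2\lambda^2/2}$ for all $\lambda$.

**Bernstein's inequality** (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). Let $(\xi_i,\zeta_i)$, $i\le n$, be independent pairs of variables whose sub-Gaussian norms are bounded by an absolute constant. The two members of a pair may be dependent. There is an absolute constant $C_0$ such that, for $0<\varepsilon\le1$,

$$\Pr\Big(\Big|\frac1n\sum_i(\xi_i\zeta_i-\mathbb E\xi_i\zeta_i)\Big|>\frac\varepsilon2\Big)\le2e^{-n\varepsilon^2/C_0}.$$

**Nets.** By comparison of volumes, the unit ball of any $m$-dimensional normed space contains a $\frac14$-net of at most $9^m$ points. The norm of a bilinear form on two such spaces is at most twice its largest absolute value on the nets. Indeed, moving both arguments to the nets changes the value by at most half the norm.

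Let $s=\sqrt{c+\sigma^2}$. The sampling error in the gradient of cluster $k$ at a predictor $v\in\mathbb R^d$ is

$$f_k(v)=\tfrac1NX_k^\top(X_kv-y_k)-p_k(v-w_k).$$

**Lemma 4.1.** *Fix subspaces $U,V\subseteq\mathbb R^d$, a nonempty set $S\subseteq[K]$, and $0<\varepsilon\le1$. Let $n=\sum_{k\in S}N_k$. Except with probability at most $2\cdot9^{\dim U+|S|(\dim V+1)}e^{-n\varepsilon^2/C_0}$, all $u\in U$ and all choices of $v_k\in V$ satisfy*

$$\sum_{k\in S}|u^\top f_k(v_k)|\le\frac nN\,\varepsilon\,\|u\|\max\Big\{s,\ \max_{k\in S}\|v_k\|\Big\}.$$

*Proof.* Give $(V\times\mathbb R)^S$ the norm $\max_k\max\{\|v_k\|,|\tau_k|\}$, and consider the bilinear form

$$Z\big(u;(v_k,\tau_k)_k\big)=\frac1n\sum_{k\in S}\Big[\big\langle X_ku,\ X_kv_k-\tau_ky_k/s\big\rangle-N_k\big\langle u,\ v_k-\tau_kw_k/s\big\rangle\Big].$$

For fixed arguments in the unit balls, $Z$ is a centered average of $n$ independent products $(u^\top x)(v_k^\top x-\tau_ky/s)$. Each of $u^\top x$, $v_k^\top x$ and $y/s$ has sub-Gaussian norm at most $2$. Bernstein's inequality and a union bound over the two nets give $\|Z\|\le\varepsilon$ with the stated probability.

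Now evaluate $Z$ at the blocks $\pm(v_k,s)$, giving block $k$ the sign of $u^\top f_k(v_k)$. The value is $\frac Nn\sum_{k\in S}|u^\top f_k(v_k)|$. ∎

### 4.2 Main Results

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, and let $\eta\lambda_{\max}(\Lambda)\le1$. Fix a subspace $V\subseteq\mathbb R^d$ of dimension $m\ge c$ and numbers $\varepsilon,\delta\in(0,1]$ such that*

$$N\ge C(d+Km)/\varepsilon^2,\qquad N_{\min}\ge C\big(m+\log(K/\delta)\big).\tag{5}$$

*With probability at least $1-e^{-90(d+c)}-\delta$, for every $B$ with orthonormal columns in $V$, the update (1) is well defined and*

$$\rho(B^+)\le\Big(1-\eta\lambda_{\min}(\Lambda)\big(1-\rho(B)^2\big)\Big)\rho(B)+6\eta s^2\varepsilon.\tag{6}$$

*Proof.* Apply Lemma 4.1 in two ways. The *pooled bound* takes $S=[K]$ and $U=\mathbb R^d$. The *cluster bounds* take $S=\{k\}$, $U=V$, and $\frac12$ in place of $\varepsilon$, for each $k$. By (5), for large $C$ the failure probabilities are at most

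$$2\cdot9^{d+K(m+1)}e^{-N\varepsilon^2/C_0}\le e^{-90(d+c)}\qquad\text{and}\qquad2K\,9^{2m+1}e^{-N_{\min}/(4C_0)}\le\delta.$$

The rest is deterministic. Take $B$ and any least-squares heads $\theta_k$, and write

$$P=I-BB^\top,\qquad a_k=B^\top w_k,\qquad r_k=Pw_k,\qquad f_k=f_k(B\theta_k).$$

Then $\|a_k\|,\|r_k\|\le s$ and $g_k=p_k(B\theta_k-w_k)+f_k$. The normal equations say that $B^\top g_k=0$, or equivalently that $g_k=Pg_k$. These two forms read

$$p_k\theta_k=p_ka_k-B^\top f_k,\qquad g_k=-p_kr_k+Pf_k.\tag{7}$$

**The heads are bounded.** The cluster bound gives $\|B^\top f_k\|\le\frac12p_k\max\{s,\|\theta_k\|\}$. By (7), $\|\theta_k\|\le s+\frac12\max\{s,\|\theta_k\|\}$, so $\|\theta_k\|\le2s$. The minimizers thus form a bounded affine space, which must be a single point.

**The gradient is close to its population value.** Substituting both parts of (7) into $G=\sum_kg_k\theta_k^\top$ gives

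$$G=-\sum_kp_kr_ka_k^\top+\Delta,\qquad\Delta=\sum_k\big(r_kf_k^\top B+Pf_k\theta_k^\top\big).\tag{8}$$

For unit vectors $u\in\mathbb R^d$ and $b\in\mathbb R^c$,

$$|u^\top\Delta b|\le s\sum_k|(Bb)^\top f_k|+2s\sum_k|(Pu)^\top f_k|.$$

Each sum is at most $2s\varepsilon$ by the pooled bound. Hence $\|\Delta\|\le6s^2\varepsilon$.

**The step contracts.** Since $P_*w_k=0$, we have $P_*r_k=-P_*Ba_k$. Also $a_k=A^\top\theta_k^*$, where $A=B^{*\top}B$. Therefore (8) gives

$$P_*B^+R=P_*(B-\eta G)=P_*B\,(I-\eta A^\top\Lambda A)-\eta P_*\Delta.\tag{9}$$

By (2), the eigenvalues of $\eta A^\top\Lambda A$ lie between $\eta\lambda_{\min}(\Lambda)(1-\rho(B)^2)$ and $1$. Finally, $B^\top G=0$ gives

$$R^\top R=(B-\eta G)^\top(B-\eta G)=I+\eta^2G^\top G,$$

so $R$ is invertible and $\|R^{-1}\|\le1$. Multiplying (9) by $R^{-1}$ and taking norms proves (6). ∎

The bound of Guo et al. follows by choosing $\varepsilon$, $\delta$ and $V$.

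**Theorem 4.3.** *Let Assumptions 1–3 and (C1)–(C4) hold, with a sufficiently large absolute constant $\mathcal C$.*

*(a) Suppose that $B^t$ is independent of the data in round $t$ and that $\rho_t\le\rho_0$. With probability at least $1-q$,*

$$\rho_{t+1}\le(1-c_{\min})\rho_t+\tfrac6{100}c_{\max},$$

*and in particular (3) holds.*

*(b) Suppose that every round uses a fresh batch. With probability at least $1-Tq$, (3) holds for all $t<T$.*

*(c) Suppose that all rounds use the same data, and that also $N_{\min}\ge\mathcal C\,dc^2(1+\sigma^2)^2/(E_0^2\bar\sigma_{\min}^4)$. With probability at least $1-q$, (3) holds for all $t$ simultaneously.*

*Proof.* Take $\varepsilon=\min\{1,\gamma/(100s^2)\}$ and $\delta=M^{-90c^2}$. Since $s^2\le c(1+\sigma^2)$ and $\bar\sigma_{\min}^2E_0\le\min\{1,\gamma\}$,

$$\frac1{10^4\varepsilon^2}\le\max\Big\{1,\frac{c^2(1+\sigma^2)^2}{\gamma^2}\Big\}\le\frac{c^2(1+\sigma^2)^2}{E_0^2\bar\sigma_{\min}^4}.$$

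Thus (C2) gives $N\ge2Cd/\varepsilon^2$, and (C1) gives $N\ge KN_{\min}\ge2CKc/\varepsilon^2$. By (C4), $\log(K/\delta)\le95c^2\log M$, so (C1) also gives $N_{\min}\ge2C\max\{c,\log(K/\delta)\}$. Hence (5) holds with $m=c$. The extra condition in (c) gives (5) with $m=d$ in the same way.

For (a) and (b), condition on $B^t$ and apply Theorem 4.2 to its column space. In (b), add a union bound over rounds. For (c), apply the theorem once with $V=\mathbb R^d$. Because $p_k\ge N_{\min}/N$, we have $c_{\min}/E_0\le\eta\lambda_{\min}(\Lambda)\le1$. In each case, with the stated probability,

$$\rho_{t+1}\le\varphi(\rho_t),\qquad\varphi(\rho)=\Big(1-c_{\min}\frac{1-\rho^2}{E_0}\Big)\rho+\tfrac6{100}c_{\max}.$$

In (a), $1-\rho_t^2\ge E_0$, which gives the claimed inequality. It implies (3), whose numerator is at least as large and whose denominator is at most $1$.

For (b) and (c), since $\frac14<\frac{57}{200}$, it suffices to show that

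$$c_{\min}(1-\rho_t^2)/E_0\ge c_{\min}-\tfrac14c_{\max}.\tag{10}$$

If $c_{\max}\ge4c_{\min}$, the right side is nonpositive and (10) holds. Otherwise let $\bar\rho=(1-\frac34E_0)^{1/2}$, so that $\bar\rho\ge\max\{\rho_0,\frac12\}$. The function $\varphi$ is nondecreasing because $c_{\min}/E_0\le1$, and

$$\varphi(\bar\rho)\le\bar\rho-\tfrac38c_{\min}+\tfrac{24}{100}c_{\min}\le\bar\rho.$$

By induction, $\rho_t\le\bar\rho$. The left side of (10) is then at least $\frac34c_{\min}\ge c_{\min}-\frac14c_{\max}$. ∎

**Remark 4.4 (The printed statement).** Suppose that the constant in (4) may depend on the problem, and take it to be a large multiple of $d\kappa^6$. Since $\bar\sigma_{\min}\ge1/\kappa$, (4) then implies (C1), (C2) and the extra condition in (c). Under this reading, and with (C3) and (C4), the printed theorem holds for every round on a single dataset.

**Remark 4.5 (Unequal clusters).** The coefficient of $\rho_t$ in (3) exceeds $1$ once $N_{\max}\ge\frac{200}{57}N_{\min}$. The coefficient in (6) is below $1$ for every imbalance, provided $\rho(B)<1$. For a fixed $B$, the smallest $\varepsilon$ allowed by (5) gives an additive error of order $\eta(c+\sigma^2)\sqrt{(d+Kc)/N}$.

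## 5 Conclusion and Limitations

The convergence bound for HCFL⁺ follows from one uniform concentration estimate and the normal equations. We proved it under the conditions of the original proof, because the printed statement is false with an absolute constant. As in that proof, the cluster assignments are given, and the additive error does not vanish when $\sigma=0$.

Neither proof covers a dataset reused across rounds when some $N_k<d$. A bound uniform in $B$ cannot reach this case, since $X_kB$ is then rank deficient for some $B$.

## A Counterexamples to the Printed Statement

These examples explain the hypotheses in Section 3. They are not used in the proofs.

**Example A.1 (The sample size must grow with $d$).** Take $K=c=\sigma=\theta_1^*=1$, $B^0=B^*=e_1$, a standard Gaussian design, and any $0<\eta\le1$. Then $\rho_0=0$ and $c_{\min}=c_{\max}=\eta$, so (3) requires $\rho_1<\eta/10$.

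The head $\theta_1$ and the residual $h=X_1e_1\theta_1-y_1$ depend only on the noise and the first column of $X_1$. The first coordinate of $G$ is zero. Given $\theta_1$ and $h$, the other coordinates are independent centered Gaussians. Hence

$$\|G\|^2\overset{\mathrm{law}}{=}\frac{\theta_1^2\|h\|^2}{N^2}\chi^2_{d-1},\qquad\rho_1=\frac{\eta\|G\|}{\sqrt{1+\eta^2\|G\|^2}},$$

with $\chi^2_{d-1}$ independent of $(\theta_1,h)$. Whenever $\|G\|\ge1$, we have $\rho_1\ge\eta/\sqrt2$, and (3) fails.

Fix $M=2$ and $N\ge\max\{2,16\,\mathcal C\log2\}$. Then (4) holds for every $d$. The variable $\theta_1^2\|h\|^2$ is almost surely positive, and its law does not depend on $d$. So (3) fails with probability tending to $1$ as $d\to\infty$.

**Example A.2 (The printed dependence on $\kappa$ is insufficient).** Take $K=c=2$, $B^0=B^*$, and $\theta_{1,2}^*=\sqrt2(\cos\alpha,\pm\sin\alpha)$. As $\alpha\downarrow0$, we have $\kappa=\cot\alpha\to\infty$, and the lower bound on $N_{\min}$ in (4) tends to $0$. It eventually allows $N_1=1<c$. The Gram matrix of the first cluster is then singular, so the update is undefined however large $N_2$ is.

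**Example A.3 (Noise shared within a cluster).** Guo et al. index the noise by the cluster, although their proof treats it as independent across samples. If one noise variable were shared by a whole cluster, the theorem would fail even under (C1)–(C4).

In Example A.1, use a single $z\sim\mathcal N(0,1)$ as the noise in every label. Take $M=N=\ell d$, with a fixed integer $\ell$ large enough for (C1)–(C4) to hold for all large $d$. As $d\to\infty$, we have $\theta_1\to1$ and $\|h\|^2/N\to z^2$, so $\|G\|^2\to z^2/\ell$ in probability. The failure probability of (3) is asymptotically at least $\Pr(z^2>\ell)>0$, whereas $q\to0$.

Theorem 4.2 still holds in this model, conditionally on the noise, with $\sigma$ replaced by the largest absolute noise value. The reason is that Lemma 4.1 needs only three facts about the labels: the samples are independent, $\mathbb E[xy]=w_k$, and $y/s$ has bounded sub-Gaussian norm.
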